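# A Sharp Threshold in the Number of Objectives for Controlling the Exclusion–Inclusion Gap Without Simulation Under Finite $p$-Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exclusion–inclusion gap of Ondes and Hunter measures the error of a finite solution set in multiobjective stochastic optimization. With $d$ objectives, $q$ decision variables, a finite $p$-norm, and a fixed tolerance, their sufficient simulation budget grows as $d^{(q+2)/p}\ln d$. We show that the smallest sufficient budget falls to zero instead, and we locate the number of objectives at which it does so. Consider objective maps on the unit cube that are Lipschitz in the $p$-norm, scaled so that the Lipschitz constant times the diameter is one. For fixed $p$ and $q$, as the tolerance $\tau\to0$, the threshold is asymptotic to $\kappa\,\Lambda(1/\tau)\,\tau^{-p}$. The factor $\Lambda(1/\tau)$ equals $1$ if $p>q$ or $q=1$, the iterated logarithm $\log^*(1/\tau)$ if $p=q\ge2$, and $\ln\ln(1/\tau)/\ln(q/(q-p))$ if $p<q$. The constant $\kappa$ has a variational formula; it equals $1$ when $q=1$ and lies in $[1,2]$ in the last two cases. Any fixed factor above the threshold, returning an entire grid meets the tolerance on every problem. Any fixed factor below it, under independent normal errors, every adaptive procedure with failure probability at most a fixed $\alpha<1/2$ needs at least $\tau^{-(q+2)+o(1)}$ replications. The results follow from an asymptotically exact bound on the cost of covering a grid by sublevel sets of the objectives.

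## 1 Introduction

A procedure for multiobjective stochastic optimization (MOSO) observes several objectives through noisy simulation output and returns a set of candidate solutions. That set can be deficient in two ways: it can omit a valuable trade-off, or it can retain a solution that is worse than another on every objective. Returning every point of a fine design avoids the first deficiency at no cost. Simulation is needed to remove poor solutions without losing good ones.

Ondes and Hunter (2026) combine the two errors in the *exclusion–inclusion gap* and derive budgets that keep it below a tolerance $\tau$ with high probability. Their Corollary 2, Part 4 describes how these budgets depend on the number of objectives $d$ when the tolerance is fixed and the Lipschitz constant is bounded. The budget is of order $\ln d$ under the infinity norm and of order $d^{(q+2)/p}\ln d$ under a finite $p$-norm, where $q$ is the decision-space dimension. These are sufficient budgets, and the authors do not claim that they are necessary. We determine how far the finite-$p$ statement can be improved. For large $d$, no simulation is needed at all, and we find the asymptotic value of $d$ at which this begins.

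### 1.1 Inclusion Error with Many Objectives

If two objective vectors are within distance one in the $p$-norm, then they differ by at most $d^{-1/p}$ on some objective. Thus no single solution can be much worse than another on all objectives when $d$ is large. The exclusion–inclusion gap, however, does not assess the returned solutions one at a time. It asks for *one* small displacement of an attainable objective vector after which the vector strictly dominates *none* of the returned points. Different points may require displacements in different objectives, and a finite $p$-norm adds up their costs.

The inclusion error is therefore the value of a weighted covering problem in which the available sets are sublevel sets of the objectives. A greedy argument shows that covering $m$ points multiplies the $p$th power of the error by $O(\ln m)$. The true factor on a grid is much smaller, and it changes form at the critical Sobolev exponent $p=q$. For $q\ge2$, it is bounded above that exponent, of order $\log^* m$ at it, and of order $\ln\ln m$ below it.

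### 1.2 Relation to Earlier Work

The closest work is Ondes and Hunter (2026), which extends the low-dispersion analysis of Yakowitz et al. (2000) to several objectives. Lower bounds are available for related problems with finitely many alternatives. Auer et al. (2016) study Pareto front identification, and Ararat and Tekin (2023) give nearly matching worst-case bounds under Euclidean error criteria. Both treat the suboptimality of each returned point separately, so the covering problem above does not arise. Shan et al. (2026) obtain a lower bound that is linear in $d$ when each query concerns one objective. Guan and Xu (2026) show that Pareto regret can be controlled through the easiest objective. It is also well known that dominance discriminates less as objectives are added (Allmendinger et al. 2022). We know of no earlier result that identifies the threshold or contains the covering theorem proved here.

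Several of our tools are classical. The upper bound uses fractional covers and randomized rounding (Lovász 1975, Raghavan and Thompson 1987), together with Kolmogorov's chaining argument (see Talagrand 2014). The matching example uses the standard cutoff functions showing that points have zero $p$-capacity when $q\ge 2$ and $p\le q$ (see Maz'ya 2011). It is a quantitative relative of the Sobolev functions that are unbounded on every open set (Evans 2010, Section 5.2). The final statistical step is the hidden-bump argument used for Lipschitz bandits (Kleinberg 2004, Bubeck et al. 2011).

### 1.3 Contributions

Throughout, the feasible set is the unit cube, the objective map is Lipschitz in the $p$-norm, and $p<\infty$ and $q$ are fixed. We first determine the worst-case cost of covering a fine grid, including a variational formula for its leading constant (Theorem 1).

We then prove that the minimax budget has a sharp threshold at $d^*(\tau)=\kappa\Lambda(1/\tau)\tau^{-p}$ (Theorem 2). For each fixed $\varepsilon\in(0,1)$ and all small $\tau$, the budget is zero if $d\ge(1+\varepsilon)d^*(\tau)$. If $d\le(1-\varepsilon)d^*(\tau)$, it is at least $\tau^{-(q+2)+o(1)}$ under independent normal errors and a fixed failure probability below $1/2$. The lower bound allows arbitrary adaptive sampling and arbitrary finite returned sets.

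Two consequences follow under the same error model. Above the threshold, the algorithm of Ondes and Hunter succeeds with one replication per point (Corollary 1). As $d\to\infty$, a budget of $d^\gamma$ with $\gamma<(q+2)/p$ does not improve even the leading constant of the worst-case gap attainable with no simulation (Corollary 2).

### 1.4 Notation and Terminology

Vector inequalities are componentwise, and $y<y'$ means strict inequality in every component. For $\mathcal S\subseteq\mathbb R^d$, write $\mathcal S^\uparrow:=\operatorname{cl}(\mathcal S+\mathbb R^d_\ge)$ and $\mathcal S^\downarrow:=\operatorname{cl}(\mathcal S-\mathbb R^d_\ge)$, and let $\mathcal S^c$ be the complement. Let $\mathbb D_p(\mathcal S,\mathcal S'):=\sup_{y\in\mathcal S}\inf_{y'\in\mathcal S'}\|y-y'\|_p$. For $y\in\mathbb R^n$, the normalized $p$-norm is $[y]_p:=n^{-1/p}\|y\|_p$.

Fix $r\in[1,\infty]$ and give the decision space the norm $\|x\|:=q^{-1/r}\|x\|_r$. The unit cube then has diameter one, and $\|x\|_\infty/q\le\|x\|\le\|x\|_\infty$.

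The dyadic grid of level $i$ is $\mathcal G_i:=2^{-i}\{0,\dots,2^i-1\}^q$, and $\pi_ix:=2^{-i}\lfloor2^ix\rfloor$ denotes componentwise rounding. A *level-$i$ cell* is a set $y+[0,2^{-i}]^q$ with $y\in\mathcal G_i$. Cubes are axis-parallel, and the radius of a cube is half its side.

Let $\operatorname{tow}(0):=1$ and $\operatorname{tow}(a+1):=2^{\operatorname{tow}(a)}$. The iterated logarithm is $\log^*V:=\min\{a:\operatorname{tow}(a)\ge V\}$.

## 2 MOSO Problem Context

We consider minimizing an unknown map $f=(f_1,\dots,f_d)$ over a feasible set $\mathcal X$.

**Assumption 1.** *The feasible set is $\mathcal X=[0,1]^q$, $1\le p<\infty$, and $f$ belongs to the class $\mathcal F_d$ of maps $\mathcal X\to\mathbb R^d$ satisfying $\|f(x)-f(x')\|_p\le\|x-x'\|$ for all $x,x'\in\mathcal X$.*

This is Assumption 2 of Ondes and Hunter (2026) on the cube. Their Lipschitz constant $\ell$ is removed by dividing the objectives, the errors, and the tolerance by $\ell q^{1/r}$.

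**Assumption 2.** *A replication at $x$ returns $f(x)+Z$, where $Z\sim N(0,\sigma^2I_d)$ is independent of the past and of the choice of $x$, and $\sigma>0$ is fixed.*

Under Assumption 2, the vector of sub-Gaussian norms of the errors has $p$-norm of order $d^{1/p}$. Hence this setting satisfies the hypotheses under which Ondes and Hunter obtain the budget $\Theta(d^{(q+2)/p}\ln d)$.

A *procedure with budget $b$* takes at most $b$ replications at points that may be chosen sequentially and at random. It reports a finite design $\mathcal X_m\subset\mathcal X$ and a nonempty returned set $\mathcal A\subseteq\mathcal X_m$. We do not require every design point to be simulated. Let $\mathcal P$ and $\mathcal P_m$ be the nondominated subsets of $f(\mathcal X)$ and $f(\mathcal X_m)$. By compactness,
$$\mathcal P^\uparrow=f(\mathcal X)+\mathbb R^d_\ge,\qquad \mathcal P_m^\uparrow=f(\mathcal X_m)+\mathbb R^d_\ge .$$
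The exclusion–inclusion gap (Ondes and Hunter 2026, equation (12)) is
$$G:=\max\Big\{\mathbb D_p\big(\mathcal P^\uparrow,f(\mathcal A)^\uparrow\big),\ \mathbb D_p\big(\mathcal P^\uparrow,\operatorname{cl}(f(\mathcal A)^{\downarrow c})\cap\mathcal P_m^\uparrow\big)\Big\}.\tag{1}$$

Fix $\alpha\in(0,1/2)$. The *minimax budget* $b^*(d,\tau)$ is the least $b\ge0$ for which some procedure satisfies $\mathbb P\{G>\tau\}\le\alpha$ for every $f\in\mathcal F_d$.

## 3 The Inclusion Error as a Covering Cost

We first express the gap through a covering problem. We then define the quantities that describe its worst-case value.

### 3.1 Covering by Sublevel Sets

Given $h:\mathcal X\to\mathbb R^n$, say that $u\in\mathbb R^n_\ge$ *covers* $x$ if $h_k(x)\le u_k$ for some $k$. The *covering cost* of a finite set $\mathcal A$ is
$$C(h,\mathcal A):=\min\{\|u\|_p^p:\ u\in\mathbb R^n_\ge\text{ covers every }x\in\mathcal A\}.$$

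**Lemma 1** (Gap and Covering Cost). *Let Assumption 1 hold.*

1. *For every $x_0\in\mathcal X$, some $u\ge0$ with $\|u\|_p\le G$ covers $\mathcal A$ for the map $f-f(x_0)$. Also, $G\ge\min_{\mathcal A}f_k-\min_{\mathcal X}f_k$ for every $k$.*
2. *If $\mathcal A=\mathcal X_m$ and every point of $\mathcal X$ is within distance $\Delta$ of $\mathcal X_m$, then $G\le\Delta+\max_{x_0\in\mathcal X_m}C(f-f(x_0),\mathcal X_m)^{1/p}$.*

*Proof.* A vector $z$ is interior to $f(\mathcal A)^\downarrow$ exactly when $z<f(x)$ for some $x\in\mathcal A$. Therefore
$$\operatorname{cl}(f(\mathcal A)^{\downarrow c})=\{z:\text{ for each }x\in\mathcal A\text{ there is }k\text{ with }f_k(x)\le z_k\}.\tag{2}$$

For Part 1, $f(x_0)\in\mathcal P^\uparrow$, so the closed set in (2) contains a point $z$ within distance $G$ of $f(x_0)$. Take $u=(z-f(x_0))_+$. For the second claim, evaluate the first distance in (1) at the image of a minimizer of $f_k$.

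For Part 2, write $y\in\mathcal P^\uparrow$ as $f(x)+v$ with $v\ge0$, and choose $x_0\in\mathcal X_m$ with $\|x-x_0\|\le\Delta$. The point $f(x_0)+v$ belongs to $f(\mathcal A)^\uparrow$ and is within $\Delta$ of $y$. If $u$ is an optimal cover for $f-f(x_0)$, then $f(x_0)+v+u$ belongs both to the set in (2) and to $\mathcal P_m^\uparrow$. $\square$

Let $\mathcal H$ be the class of maps $h:\mathcal X\to\mathbb R^n$, with $n$ arbitrary, that vanish at some point $x_0\in\mathcal X$ and satisfy
$$[h(x)-h(x')]_p\le\|x-x'\|\quad\text{for all }x,x'\in\mathcal X.$$
Define the worst-case cost of covering a grid by $W_L:=\sup_{h\in\mathcal H}C(h,\mathcal G_L)$. If $f\in\mathcal F_d$, then $d^{1/p}(f-f(x_0))\in\mathcal H$. Hence returning the entire grid $\mathcal G_L$ gives
$$G\le2^{-L}+(W_L/d)^{1/p}.\tag{3}$$

A crude bound on $W_L$ is immediate. For $h\in\mathcal H$, at each point at least half of the components satisfy $h_k\le2^{1/p}$. Thus one component covers half of any finite set at cost $2$, and repeating the choice gives $W_L\le2(qL+1)$. This already implies $b^*(d,\tau)=0$ for each fixed $\tau$ and all large $d$. To locate the threshold, we need the true growth of $W_L$.

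### 3.2 The Growth Factor and the Leading Constant

Call $(p,q)$ *regular* if $p>q$ or $q=1$, and *singular* otherwise. For large $V$, define
$$\Lambda(V):=\begin{cases}1,&p>q\text{ or }q=1,\\[2pt] \log^*V,&p=q\ge2,\\[2pt] \dfrac{\ln\ln V}{\ln(q/(q-p))},&p<q.\end{cases}$$

In the regular case, let $\kappa$ be the supremum of $C(h,\mathcal A)$ over $h\in\mathcal H$ and finite $\mathcal A\subset\mathcal X$.

In the singular case, let $\kappa$ be the supremum of all $c>0$ for which there exist $h\in\mathcal H$ and a finitely supported probability measure $\mu$ on $\mathcal X$ with
$$\mu\{h_k\le t\}\le t^p/c\quad\text{for all }k\text{ and all }t\ge0.\tag{4}$$
Condition (4) says that no sublevel set collects $\mu$-mass at a price below $c$ per unit. It is the dual condition for the fractional version of the covering problem. In both cases, $\kappa$ depends only on $p$, $q$, and $r$.

We use the following form of the chaining inequality. For $h\in\mathcal H$, $0\le i<j$, and $y\in\mathcal G_i$, let
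$$O_k(y;i,j):=\max\{|h_k(x)-h_k(y)|:\ x\in\mathcal G_j,\ \pi_ix=y\}.$$
Then
$$[O(y;i,j)]_p\le\sum_{v=i+1}^j2^{(v-i)q/p}\,2^{-v}.\tag{5}$$
Indeed, $O_k\le\sum_{v=i+1}^j\big(\sum_x|h_k(x)-h_k(\pi_{v-1}x)|^p\big)^{1/p}$, where the inner sum runs over the $2^{(v-i)q}$ points $x\in\mathcal G_v$ with $\pi_ix=y$. Each such point satisfies $\|x-\pi_{v-1}x\|\le2^{-v}$, so Minkowski's inequality gives (5).

**Lemma 2** (Bounds on the Leading Constant). *If $q=1$, then $\kappa=1$. If $p>q$, then $1\le\kappa\le2^p(2^{1-q/p}-1)^{-p}$. In the singular case, $1\le\kappa\le2$.*

*Proof.* The single function $h(x)=\|x\|$ and the single point $(1,\dots,1)$ show that $\kappa\ge1$ in every case.

If $q=1$, order the points of $\mathcal A\cup\{x_0\}$, and let $V_k$ be the total variation of $h_k$ along them. Minkowski's inequality gives $[(V_k)_k]_p\le1$, so some component is at most $1$ throughout $\mathcal A$.

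If $p>q$, apply (5) with $i=0$ and let $j\to\infty$. By continuity, some $k$ satisfies $\sup_{\mathcal X}|h_k-h_k(0)|\le(2^{1-q/p}-1)^{-1}$. Since $h_k(x_0)=0$, twice this value bounds $h_k$ on $\mathcal X$.

In the singular case, (4) implies $\int|h_k|^p\,d\mu\ge\int_0^c(1-v/c)\,dv=c/2$ for every $k$. The average of the left side over $k$ is at most one, so $c\le2$. $\square$

## 4 Matching Bounds for the Covering Cost

We now show that $W_L\sim\kappa\Lambda(2^L)$. In the singular case, $\kappa$ is the price of covering the coarse scales once. The factor $\Lambda$ is the number of times they must be covered to withstand fine-scale oscillations.

### 4.1 Bounding the Cost from Above

The first lemma constructs a fractional cover that has positive slack and places little weight on any one component. The latter property will make the sampled components behave like typical ones at fine scales.

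**Lemma 3** (A Spread Fractional Cover). *In the singular case, for every $\eta>0$ there are $\rho>0$ and $M<\infty$ with the following property. For every $h\in\mathcal H$ with $n$ components and every finite $\mathcal V\subset\mathcal X$, there are finitely supported weights $w\ge0$ on $\{1,\dots,n\}\times[0,\infty)$ such that:*

1. *the pairs $(k,t)$ with $|h_k(x)|+\rho^2\le t$ have total weight at least one, for every $x\in\mathcal V$;*
2. *$\sum_{k,t}t^p\,w(k,t)\le\kappa+\eta$;*
3. *$\sum_tw(k,t)\le M/n$ for every $k$.*

*Proof.* Taking absolute values of the components preserves $\mathcal H$, so assume $h\ge0$. For $\rho\in(0,1)$, set
$$\gamma:=\frac{(1-\rho)^{1/p}}{1+\rho},\qquad c:=\frac{\kappa+\rho}{\gamma^p}.$$
Choose $\rho$ so small that $c+2(3\rho)^p\le\kappa+\eta$. We first cover $\mathcal V':=\{x\in\mathcal V:\|x-x_0\|>\rho\}$, skipping this step if that set is empty. Put $\mathcal T_k:=\{h_k(x)+\rho^2:x\in\mathcal V'\}$.

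Let $\mu$ be a probability measure on $\mathcal V'$. Call $k$ *cheap* if $\mu\{h_k+\rho^2\le t_k\}>t_k^p/c$ for some $t_k\ge0$. By lowering $t_k$, we may take $t_k\in\mathcal T_k$.

At least $\rho n$ components are cheap. Otherwise, more than $(1-\rho)n$ components are not cheap, and for these we define $\tilde h_k(x):=\gamma(h_k(x)+\rho\|x-x_0\|)$. The map $\tilde h$ vanishes at $x_0$ and has normalized Lipschitz constant at most $\gamma((1-\rho)^{-1/p}+\rho)\le1$, so $\tilde h\in\mathcal H$. For all $t\ge0$,
$$\mu\{\tilde h_k\le t\}\le\mu\{h_k+\rho^2\le t/\gamma\}\le t^p/(\kappa+\rho),$$
which contradicts the definition of $\kappa$.

Let $\mathcal W$ be the polytope of nonnegative weights on $\{(k,t):t\in\mathcal T_k\}$ satisfying
$$\sum_{k,t}t^pw(k,t)\le c,\qquad\sum_tw(k,t)\le c\rho^{-2p-1}/n\quad\text{for all }k.$$
If $n'$ components are cheap for $\mu$, give weight $c/(n't_k^p)$ to each cheap pair $(k,t_k)$. These weights belong to $\mathcal W$, because $n'\ge\rho n$ and $t_k\ge\rho^2$. They also satisfy $\sum_{k,t}w(k,t)\,\mu\{h_k+\rho^2\le t\}\ge1$. Since $\mu$ was arbitrary, von Neumann's minimax theorem gives a single $w\in\mathcal W$ satisfying Part 1 at every point of $\mathcal V'$.

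Finally, add weight $2/n$ to each pair $(k,3\rho)$. If $\|x-x_0\|\le\rho$, Markov's inequality shows that at least half of the components have $h_k(x)\le2\rho$, so Part 1 now holds at $x$. The added cost is $2(3\rho)^p$. Part 3 holds with $M=2+c\rho^{-2p-1}$. $\square$

**Proposition 1** (Upper Bound). *For fixed $p$, $q$, and $r$, $\limsup_{L\to\infty}W_L/\Lambda(2^L)\le\kappa$.*

*Proof.* The regular case holds by definition. In the singular case, fix $\eta\in(0,1)$ and set
$$J:=\Lambda(2^L),\qquad i_0:=\lceil\sqrt J\rceil,\qquad\lambda:=(1+2\eta)J.$$
Then $J\to\infty$, $\lambda\le3i_0^2$, and $i_0<L$ for large $L$. Let $h\in\mathcal H$ have $n$ components. All estimates below hold for large $L$, uniformly in $h$ and $n$.

Apply Lemma 3 with $\mathcal V=\mathcal G_{i_0}$. Independently for each pair $(k,t)$, draw a Poisson number of copies with mean $\lambda w(k,t)$, and call the copies *items*. For sets of components $\mathcal K_1,\dots,\mathcal K_j$, the Poisson factorial moment formula (Last and Penrose 2017, Chapter 4) and Lemma 3 Part 3 give
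$$\mathbb P\{\text{there are }j\text{ distinct items, the }a\text{th with component in }\mathcal K_a\}\le\prod_{a=1}^j\frac{\lambda M|\mathcal K_a|}{n}.\tag{6}$$
Indeed, the expected number of such ordered tuples is the product of the $j$ mean item counts.

Call an item $(k,t)$ *rough at* $x\in\mathcal G_L$ if $|h_k(x)-h_k(\pi_{i_0}x)|>\rho^2$. Consider three events.

- (E1) The sum of $t^p$ over all items is at most $(1+\eta)\lambda(\kappa+\eta)$.
- (E2) For every $y\in\mathcal G_{i_0}$, more than $(1+\eta)J$ items satisfy $|h_k(y)|+\rho^2\le t$.
- (E3) For every $x\in\mathcal G_L$, at most $(1+\eta)J$ items are rough at $x$.

Markov's inequality gives (E1) probability at least $\eta/(1+\eta)$. Each count in (E2) is Poisson with mean at least $\lambda$. By the Chernoff bound, (E2) therefore fails with probability at most $2^{qi_0}e^{-\eta^2J/6}=o(1)$. We next show that (E3) fails with probability $o(1)$. We may assume $\sum_{i\ge i_0}i^{-2}\le\rho^2$.

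*Case $p<q$.* Choose $0<p_1<p_2<p$ such that
$$(1+\eta)\ln\frac q{q-p_1}>\ln\frac q{q-p}.\tag{7}$$
For $i>i_0$ and $y\in\mathcal G_i$, define
$$\mathcal K(i,y):=\{k:|h_k(y)-h_k(\pi_{i-1}y)|>i^{-2}\}.$$
Markov's inequality gives $\lambda M|\mathcal K(i,y)|/n\le3Mi^{2p+2}2^{-pi}\le2^{-p_2i}$.

Call a sequence $i_0<i_1\le\dots\le i_j\le L$ *realized* if, for some $y\in\mathcal G_{i_j}$, there are distinct items with components in $\mathcal K(i_a,\pi_{i_a}y)$ for $a=1,\dots,j$. Write $S_j:=i_1+\dots+i_j$. By (6), a given sequence is realized with probability at most $2^{qi_j-p_2S_j}$. Thus the probability that some sequence with $p_1S_j>qi_j$ is realized is at most
$$\sum_{j\ge1}\Big(\sum_{i>i_0}2^{-(p_2-p_1)i}\Big)^j=o(1).$$

Suppose no such sequence is realized and $j\ge1$ items are rough at $x$. By telescoping, each of them has its component in $\mathcal K(i,\pi_ix)$ for some $i\in(i_0,L]$. Choose one such level per item and sort the levels. Every initial segment is realized, so, with $S_0:=0$,
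$$p_1S_a\le qi_a=q(S_a-S_{a-1}),\qquad a=1,\dots,j.$$
Hence $S_a\ge qS_{a-1}/(q-p_1)$. Since $S_1\ge1$ and $S_j\le qL/p_1$,
$$j\le1+\frac{\ln(qL/p_1)}{\ln(q/(q-p_1))}\le(1+\eta)J,$$
where the last inequality follows from (7) for large $L$.

*Case $p=q$.* Define levels by $i_{a+1}:=\lceil2^{i_a/8}\rceil$. When $i_0\ge64$, we have $i_{a+1}/16\ge2^{i_a/16}$. Thus the levels increase and $i_J\ge\operatorname{tow}(J)\ge L$. For $y\in\mathcal G_{i_a}$, inequality (5) gives
$$[O(y;i_a,i_{a+1})]_q\le(i_{a+1}-i_a)2^{-i_a}\le2^{-7i_a/8}.$$
Let $\mathcal K(a,y):=\{k:O_k(y;i_a,i_{a+1})>i_a^{-2}\}$. Then
$$\lambda M|\mathcal K(a,y)|/n\le3Mi_a^{2q+2}2^{-7qi_a/8}\le2^{-3qi_a/4}.$$
By (6), the probability that some $\mathcal K(a,y)$ contains the components of two distinct items is at most $\sum_a2^{qi_a}2^{-3qi_a/2}=o(1)$.

By telescoping, an item that is rough at $x\in\mathcal G_L\subseteq\mathcal G_{i_J}$ has its component in $\mathcal K(a,\pi_{i_a}x)$ for some $a\in\{0,\dots,J-1\}$. Outside the exceptional event, at most $J$ items are therefore rough at $x$.

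In both cases, (E1)–(E3) hold together with positive probability. By (E2) and (E3), every $x\in\mathcal G_L$ then has an item with $h_k(x)\le t$. Let $u_k$ be the largest threshold among the items with component $k$, or zero if there are none. The vector $u$ covers $\mathcal G_L$, and (E1) gives $\|u\|_p^p\le(1+\eta)(1+2\eta)(\kappa+\eta)J$. Since $\eta$ was arbitrary, the result follows. $\square$

### 4.2 A Matching Example

The example uses translates of one periodic function that has arrays of narrow spikes at $s$ scales. Each array is dense enough that every translate of it has a spike inside each spike of the preceding scale. The spikes are also narrow enough that their gradients, averaged over the translates, are negligible.

**Lemma 4** (Nested Spikes). *In the singular case, fix $\eta\in(0,1)$ and $x_0\in\mathcal X$, and set $s:=\lfloor(1-\eta)\Lambda(V)\rfloor$. There is $\beta>0$ such that, for all large $V$, there exist an integer $L=o(\ln V)$ and a nonnegative map $\phi$ on $\mathcal X$, with at most $2^{qL}$ components, satisfying the following.*

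1. *We have $\phi(x_0)=0$ and $[\phi(x)-\phi(x')]_p\le2^{-\beta s}\|x-x'\|$ for all $x,x'$.*
2. *Given at most $s$ components of $\phi$, every closed cube of radius $2^{-s}$ in $\mathcal X$ contains a level-$L$ cell on which all of them are at least one.*

*Proof.* *Scales.* Set $i_0:=s$, and define levels $i_a$ and sets of integers $I_a$ as follows.

- If $p<q$, choose $\theta>q/(q-p)$ with $(1-\eta)\ln\theta<\ln(q/(q-p))$. Set $i_{a+1}:=\lceil\theta i_a\rceil$ and $I_a:=\{i_{a+1}\}$.
- If $p=q$, set $\theta:=2$, $i_{a+1}:=2i_a+8^{i_a}$, and $I_a:=\{2i_a+1,\dots,i_{a+1}\}$.

For large $V$, both definitions give $\min I_a\ge\theta i_a\ge i_a+2$. Put $L:=i_s$. If $p<q$, then $L=O(s\theta^s)=o(\ln V)$ by the choice of $\theta$. If $p=q$, then $5i_{a+1}\le2^{5i_a}$, so for large $V$,
$$L\le\operatorname{tow}(s+\log^*(5s))\le\operatorname{tow}(\log^*V-3)<\log_2\log_2V.$$

*The periodic function.* For $x\in\mathbb R^q$, let $D_a(x)$ be the infinity-norm distance from $x$ to $2^{-i_a}\mathbb Z^q$. Define
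$$\Phi_a(x):=\frac1{|I_a|}\sum_{v\in I_a}\min\{1,(2-2^vD_a(x))_+\},\qquad\Phi:=\sum_{a=0}^{s-1}\Phi_a.$$
Then $\Phi_a=1$ wherever $D_a\le2^{-i_{a+1}}$.

For $i_a<v\le L$, let $U_{a,v}:=2^{-i_a}\mathbb Z^q+[-2^{-v},2^{-v})^q$. This set is a $\mathbb Z^q$-periodic union of half-open dyadic cubes of side $2^{-L}$. Consequently, for every $x$,
$$2^{-qL}\,|\{z\in\mathcal G_L:x-z\in U_{a,v}\}|=2^{q(1+i_a-v)}.\tag{8}$$

The $v$th summand of $\Phi_a$ vanishes outside $U_{a,v-1}$. Almost everywhere, its gradient has 1-norm $2^v$ on the shell $U_{a,v-1}\setminus U_{a,v}$ and is zero elsewhere. For fixed $a$, these shells are disjoint. Hence, for almost every $x$,
$$2^{-qL}\sum_{z\in\mathcal G_L}\|\nabla\Phi_a(x-z)\|_1^p\le\frac{4^q}{|I_a|^p}\sum_{v\in I_a}2^{qi_a-(q-p)v}\le4^q2^{-\beta_0i_a}.\tag{9}$$
If $p<q$, we take $\beta_0:=\theta(q-p)-q>0$. If $p=q\ge2$, the middle expression equals $4^q2^{(3-2q)i_a}$, and we take $\beta_0:=1$.

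An almost-everywhere bound on the differential of a Lipschitz map on $\mathbb R^q$ also bounds its Lipschitz constant. Summing the $p$th roots of (9) over $a$ therefore shows that $x\mapsto(\Phi(x-z))_{z\in\mathcal G_L}$ has Lipschitz constant $O(2^{-\beta_0s/p})$ from the infinity norm to $[\cdot]_p$.

*Part 1.* By (8), the fraction of $z\in\mathcal G_L$ with $\Phi(x_0-z)>0$ is at most $\sum_a4^q2^{-q(\theta-1)i_a}=o(1)$. Discard these $z$, and set $\phi_z(x):=\Phi(x-z)$ for the others. For large $V$, discarding increases the normalized Lipschitz constant by a factor of at most $2$. Changing the decision norm costs a factor of at most $q$. Thus Part 1 holds with $\beta=\beta_0/(2p)$.

*Part 2.* List the given components as $z_0,\dots,z_{s-1}$, padding the list arbitrarily. Let $B_0$ be the given cube. Suppose $B_a$ has radius $2^{-i_a}$. Some point of $z_a+2^{-i_a}\mathbb Z^q$ lies within infinity-norm distance $2^{-i_a-1}$ of its center. Let $B_{a+1}$ be the closed cube of radius $2^{-i_{a+1}}$ around that point. Then $B_{a+1}\subseteq B_a$, and $\phi_{z_a}\ge\Phi_a(\cdot-z_a)=1$ on $B_{a+1}$. The last cube $B_s$ has radius $2^{-L}$ and center in $2^{-L}\mathbb Z^q$, so it contains a level-$L$ cell. $\square$

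The next result shows that every inexpensive vector $u$ leaves an entire cell uncovered. We need this stronger conclusion to treat arbitrary returned sets in Section 5.

**Proposition 2** (Uncovered Cells). *Fix $\varepsilon\in(0,1)$. There are $x_0\in\mathcal X$ and $\delta>0$ such that, for all large $V$, the following objects exist:*

- *an integer $L=o(\ln V)$;*
- *a map $g\in\mathcal H$ with $g(x_0)=0$ and $n=V^{o(1)}$ components;*
- *a nonempty family $\mathcal Q$ of level-$L$ cells, each at distance at least $\delta$ from $x_0$.*

*For every $u\ge0$ with $\|u\|_p^p\le(1-\varepsilon)\kappa\Lambda(V)$, there is $Q\in\mathcal Q$ such that $g>u$ throughout $Q$. In the regular case, $L$ and $n$ do not depend on $V$.*

*Proof.* In the regular case, choose $g\in\mathcal H$ and a finite $\mathcal A$ with $C(g,\mathcal A)>(1-\varepsilon)\kappa$. We may delete $x_0$ from $\mathcal A$, since every $u\ge0$ covers it. The continuous function $u\mapsto\max_{y\in\mathcal A}\min_k(g_k(y)-u_k)$ is positive on the compact set of admissible $u$, so it has a positive minimum there. By continuity of $g$, sufficiently small cells containing the points of $\mathcal A$ have the required properties.

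In the singular case, choose $\eta\in(0,1)$ with $(1-\eta)^{2p+2}\ge1-\varepsilon$. Fix $h\in\mathcal H$, vanishing at $x_0$, and $\mu$ satisfying (4) with $c=(1-\eta)\kappa$. Taking $t=0$ shows that $h>0$ on the support of $\mu$; in particular, $x_0$ is not in the support. Near each support point $y$, we can therefore fix a closed cube $B_y\subseteq\mathcal X$ of positive radius, not containing $x_0$, on which $h\ge(1-\eta)h(y)$. Let $\delta$ be the distance from $x_0$ to the union of these cubes.

Take $s$, $L$, and $\phi$ from Lemma 4, and let $\mathcal Q$ consist of the level-$L$ cells contained in some $B_y$. With $T:=(\kappa\Lambda(V))^{1/p}$, define one component for each pair of indices:
$$g_{k,z}:=(1-\eta)h_k+T\phi_z.$$
For large $V$, $T2^{-\beta s}\le\eta$, so Minkowski's inequality gives $g\in\mathcal H$. The number of components is $O(2^{qL})=V^{o(1)}$.

Let $u$ be admissible. Every entry of $u$ is less than $T$. For each support point $y$, set
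$$\mathcal S_y:=\{(k,z):(1-\eta)^2h_k(y)\le u_{k,z}\}.$$
By (4),
$$\int|\mathcal S_y|\,d\mu(y)\le\frac{\|u\|_p^p}{(1-\eta)^{2p+1}\kappa}\le(1-\eta)\Lambda(V).$$
Thus $|\mathcal S_y|\le s$ for some $y$. For large $V$, Lemma 4 gives a level-$L$ cell $Q\subseteq B_y$ on which $\phi_z\ge1$ whenever $(k,z)\in\mathcal S_y$. On $Q$, these components satisfy $g_{k,z}\ge T>u_{k,z}$. All other components satisfy $g_{k,z}\ge(1-\eta)^2h_k(y)>u_{k,z}$. $\square$

**Theorem 1** (Worst-Case Covering Cost). *For fixed $1\le p<\infty$, $q\ge1$, and $r\in[1,\infty]$,*
$$\lim_{L\to\infty}\frac{W_L}{\Lambda(2^L)}=\kappa.$$

*Proof.* Proposition 1 gives the upper bound. For the lower bound, apply Proposition 2 with $V=2^L$. Its cells have level $o(L)$, so each contains a point of $\mathcal G_L$ for large $L$. Therefore $W_L\ge(1-\varepsilon)\kappa\Lambda(2^L)$ eventually, for every $\varepsilon\in(0,1)$. $\square$

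## 5 Analysis of the Minimax Simulation Budget

Theorem 1 concerns the rule that returns a whole grid. We now show that when this rule has too few objectives to succeed, every other procedure needs a large budget. Define
$$d^*(\tau):=\kappa\,\Lambda(1/\tau)\,\tau^{-p}.$$

### 5.1 The Threshold

**Theorem 2** (Sharp Threshold). *Let Assumptions 1 and 2 hold, and fix $p$, $q$, $r$, $\sigma$, $\alpha\in(0,1/2)$, and $\varepsilon\in(0,1)$. For all sufficiently small $\tau$, the following hold.*

1. *If $d\ge(1+\varepsilon)d^*(\tau)$, then $b^*(d,\tau)=0$. Returning a grid of $O(\tau^{-q})$ points, chosen independently of $d$, gives $G\le\tau$ for every $f\in\mathcal F_d$.*
2. *If $1\le d\le(1-\varepsilon)d^*(\tau)$, then $b^*(d,\tau)\ge\tau^{-(q+2)+o(1)}$, where the $o(1)$ term does not depend on $d$. In the regular case, $b^*(d,\tau)\ge c\,\tau^{-(q+2)}$ for some $c>0$ independent of $d$ and $\tau$.*

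*Proof.* For Part 1, choose $\eta>0$ with $\eta+((1+\eta)/(1+\varepsilon))^{1/p}\le1$, and set $L:=\lceil\log_2(1/(\eta\tau))\rceil$. Since $\Lambda(2^L)\sim\Lambda(1/\tau)$, Theorem 1 gives $W_L\le(1+\eta)\kappa\Lambda(1/\tau)$ for small $\tau$. Inequality (3) then gives $G\le\tau$.

For Part 2, we construct a base problem on which a successful procedure must leave some cell empty. We then construct nearby problems on which it must return a point in every cell.

*Step 1: The base problem.* Apply Proposition 2 with $\varepsilon/2$ in place of $\varepsilon$ and with $V=1/\tau$, obtaining $x_0$, $\delta$, $L$, $g$, $n$, and $\mathcal Q$. Set
$$K:=(1-\varepsilon/2)\kappa\Lambda(1/\tau),\qquad N:=|\mathcal Q|,\qquad e(x):=2\tau\min\{1,\|x-x_0\|/\delta\}.$$
Then $n+N=\tau^{-o(1)}$, and $e=2\tau$ on every cell of $\mathcal Q$. We define $f^{(0)}$ so that each cell has its own *marker objective*, equal to $e$.

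If $d\ge n+N$, use $N$ marker objectives. Fill the other $d-N$ positions with the components of $\tau K^{-1/p}g$, using each at least once and at most $d/n+1$ times. The Lipschitz constant of $f^{(0)}$ is at most
$$\Big(\frac{\tau^p(d+n)}K\Big)^{1/p}+\frac{2\tau N^{1/p}}\delta\le\Big(\frac{1-\varepsilon}{1-\varepsilon/2}\Big)^{1/p}+o(1).$$

If $d<n+N$, reduce $\mathcal Q$ to a single cell, let every objective equal $e$, and use the first objective as the marker. The Lipschitz constant is then at most $2\tau(n+N)^{1/p}/\delta=o(1)$.

In either case, $f^{(0)}(x_0)=0$, and for small $\tau$ the map $f^{(0)}$ is $(1-\vartheta)$-Lipschitz, where $\vartheta>0$ depends only on $\varepsilon$ and $p$.

Let $E$ be the event that $\mathcal A$ meets every cell of $\mathcal Q$. Suppose $G\le\tau$ under $f^{(0)}$. By Lemma 1, some $u\ge0$ with $\|u\|_p\le\tau$ covers $\mathcal A$. An objective equal to $e$ covers no point of any cell, because its value there is $2\tau$. In the second case, this already shows that $E$ fails.

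In the first case, select one copy of each component of $g$, and multiply the corresponding entries of $u$ by $K^{1/p}/\tau$. For each component, select the copy with the largest entry. The resulting vector $u'$ satisfies $\|u'\|_p^p\le K$, so $g>u'$ on some $Q\in\mathcal Q$. No objective covers a point of $Q$, and again $E$ fails. Thus every valid procedure satisfies
$$\mathbb P_0(E)\le\alpha.\tag{10}$$

*Step 2: The alternatives.* Set $R:=4q\tau/\vartheta$ and $S:=\lfloor2^{-L}/(2R)\rfloor^q$. Since $L=o(\ln(1/\tau))$, for small $\tau$ we have $S\ge(2^{-L}/(4R))^q\ge1$. In each $Q\in\mathcal Q$, choose $S$ disjoint open cubes of radius $R$, with centers $y_{Q,1},\dots,y_{Q,S}$.

For $j=1,\dots,S$, obtain $f^{(j)}$ from $f^{(0)}$ by subtracting
$$4\tau\,(1-\|x-y_{Q,j}\|_\infty/R)_+$$
from the marker objective of $Q$, simultaneously for all $Q\in\mathcal Q$. These perturbations are nonzero on disjoint open cubes. Splitting any line segment at the cube boundaries shows that their joint Lipschitz constant is at most $4q\tau/R=\vartheta$. Hence $f^{(j)}\in\mathcal F_d$.

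Under $f^{(j)}$, the marker objective of $Q$ equals $-2\tau$ at $y_{Q,j}$ and is nonnegative outside $Q$. If $\mathcal A$ misses $Q$, Lemma 1 gives $G\ge2\tau$. Every valid procedure therefore satisfies
$$\mathbb P_j(E)\ge1-\alpha,\qquad j=1,\dots,S.\tag{11}$$

*Step 3: Information.* Here $\mathbb P_j$ is the law of the procedure's history and output under $f^{(j)}$. By (10), (11), and Pinsker's inequality, $\operatorname{KL}(\mathbb P_0\|\mathbb P_j)\ge2(1-2\alpha)^2$ for every $j$. If $X_1,X_2,\dots$ are the sampled points, the chain rule for relative entropy gives
$$\sum_{j=1}^S\operatorname{KL}(\mathbb P_0\|\mathbb P_j)=\mathbb E_0\sum_i\sum_{j=1}^S\frac{\|f^{(0)}(X_i)-f^{(j)}(X_i)\|_2^2}{2\sigma^2}\le\frac{8b\tau^2}{\sigma^2}.$$
The inequality holds because, at any point, at most one alternative differs from $f^{(0)}$, in one objective and by at most $4\tau$. Consequently,
$$b\ge\frac{\sigma^2(1-2\alpha)^2S}{4\tau^2}\ge\frac{\sigma^2(1-2\alpha)^2}4\Big(\frac{\vartheta}{16q}\Big)^q2^{-qL}\,\tau^{-(q+2)}.$$
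The factor $2^{-qL}$ is $\tau^{o(1)}$, and it is constant in the regular case. $\square$

For example, take the Euclidean norm $p=2$ on the objective space. The threshold is $\tau^{-2}$ with one decision variable, $\kappa\tau^{-2}\log^*(1/\tau)$ with two, and $\kappa\tau^{-2}\ln\ln(1/\tau)/\ln3$ with three. In each of the last two cases, the corresponding $\kappa$ lies in $[1,2]$.

### 5.2 Consequences for Equal Allocation and Convergence Rates

Algorithm 1 of Ondes and Hunter (2026) samples every design point equally and returns the points whose sample means are nondominated. The next result shows that, under independent errors, its budget need not grow with $d$ beyond the threshold.

**Corollary 1** (One Replication per Point). *Under the conditions of Theorem 2 Part 1, run that algorithm on the same grid with one independent replication per point. For all sufficiently small $\tau$, its budget is $O(\tau^{-q})$ and $\mathbb P\{G>\tau\}\le\alpha$ for every $f\in\mathcal F_d$, uniformly over $d\ge(1+\varepsilon)d^*(\tau)$.*

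*Proof.* Each objective differs by at most one between any two feasible points. Thus one given observation dominates another with probability at most $\zeta^d$, where $\zeta:=\mathbb P\{N(0,2\sigma^2)\le1\}<1$. The algorithm returns all $m=O(\tau^{-q})$ grid points except with probability at most $m^2\zeta^d$. This bound tends to zero because $d\ge\tau^{-1}$ for small $\tau$. Now apply Theorem 2 Part 1. $\square$

Theorem 2 can also be stated in terms of the best tolerance attainable with a given budget, $\tau^*(d,b):=\inf\{\tau>0:b^*(d,\tau)\le b\}$.

**Corollary 2** (Minimax Gap with Many Objectives). *Let Assumptions 1 and 2 hold with $p$, $q$, $r$, $\sigma$, and $\alpha\in(0,1/2)$ fixed, and fix $0\le\gamma<(q+2)/p$. As $d\to\infty$, uniformly over $0\le b\le d^\gamma$,*
$$\tau^*(d,b)\sim\Big(\frac{\kappa\,\Lambda(d)}d\Big)^{1/p}.$$

*Proof.* For $\varepsilon\in(0,1)$, set $\tau_\pm:=((1\pm\varepsilon)\kappa\Lambda(d)/d)^{1/p}$. Since $\Lambda(1/\tau_\pm)\sim\Lambda(d)$, we have $d/d^*(\tau_\pm)\to1\pm\varepsilon$. For large $d$, Theorem 2 applied with $\varepsilon/2$ gives
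$$b^*(d,\tau_+)=0,\qquad b^*(d,\tau_-)\ge d^{(q+2)/p-o(1)}>d^\gamma.$$
Because $b^*$ is nonincreasing in $\tau$, it follows that $\tau_-\le\tau^*(d,b)\le\tau_+$. $\square$

### 5.3 The Choice of Norm

No such threshold exists under the infinity norm. The proof of Lemma 1 Part 1 remains valid for $p=\infty$. Take $x_0=0$, $\mathcal Q=\{[1/2,1]^q\}$, and $\delta=1/2$, and let every objective equal $e$. This base problem has Lipschitz constant at most $4\tau$ regardless of $d$. The proof of Theorem 2 Part 2 then gives $b^*(d,\tau)\ge c\,\tau^{-(q+2)}$ for every $d\ge1$ and all small $\tau$.

This provides a further reason for the preference of Ondes and Hunter for $p=\infty$. They favor it partly because finite $p$-norms lead to larger sufficient budgets. Our results show that, with many objectives, a finite $p$-norm also gives a small gap to a procedure that screens out nothing.

## 6 Concluding Remarks

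For Lipschitz problems on the cube and a finite $p$-norm, the budget needed to control the exclusion–inclusion gap becomes zero at $(1+o(1))\kappa\Lambda(1/\tau)\tau^{-p}$ objectives. Under independent normal errors, nearly the full exponent $q+2$ is needed at any fixed fraction of that number. The factor $\Lambda$ arises because the inclusion error requires one displacement to serve all returned points.

Two questions remain open here. We have evaluated $\kappa$ exactly only for $q=1$, and we do not claim that the budget lower bound is tight below the threshold. The results are also asymptotic in $\tau$ with $p$ and $q$ fixed. Since $\Lambda$ grows very slowly, the explicit bound (3) with $W_L\le2(qL+1)$ may be more useful for checking whether a given tolerance can be met without simulation.
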